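\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ARL}{\mathrm{ARL}}
\DeclareMathOperator{\supp}{supp}

\title{Efficiency of the conformal CUSUM procedure\\ when the soft model is wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We compare the conformal and standard Gaussian CUSUM procedures
  for detecting a shift in noise that need not be Gaussian.
  For any decreasing prior density on the size of the shift,
  the square root of the asymptotic ratio of the conformal delay to the standard delay
  has mean at most 1, with equality only for Gaussian noise.
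  This extends the Chernoff--Savage inequality
  from infinitesimal shifts to shifts of all sizes.
  The averaging cannot be dropped, and the exponent $1/2$ cannot be increased.
\end{abstract}

\section{Introduction}

Page's \cite{Page} CUSUM procedure is optimal
when the distributions before and after the change are known \cite{Lorden,Moustakides}.
Its most familiar form is designed for a shift in a Gaussian mean.
The conformal CUSUM procedure \cite{Volkhonskiy}, \cite[Chap.~8]{ALRW}
controls false alarms whenever the observations are IID.

Vovk, Nouretdinov, and Gammerman \cite{VNG} connect the two.
From a pair of pre- and post-change distributions, which they call a soft model,
they derive a canonical asymptotically optimal (CAO) betting function.
On any IID data, the false alarms of the resulting conformal procedure
have the distribution that those of Page's procedure have under the soft model.
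They then study how much efficiency is lost when the soft model is true.

But the reason for using the conformal procedure is that the soft model may be false,
and we ask what happens to efficiency in that case.
Suppose the data undergo a shift, but the noise is not Gaussian.
The standard procedure can be repaired in two ways.
We can conformalize it,
or an oracle who knows the noise and the shift can retune its reference value and threshold.
Which repair detects the change sooner?

Let $R(\mu)$ be the limiting ratio of the conformal delay to the standard delay
for a shift of size $\mu$, as false alarms become rare.
Both procedures are optimally tuned,
although the conformal one turns out to need no oracle for that.
Our main result is that
\[
  \int_0^\infty \sqrt{R(\mu)}\,\pi(\mu)\dd\mu\le1
\]
for every noise distribution and every decreasing probability density $\pi$,
with equality only for Gaussian noise.
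So, on average over shifts, the soft model is the least favourable case for conformalization.
We also settle what happens for other exponents.
The worst-case mean of $R^\beta$ is $1$ for $\beta\le1/2$,
is finite but greater than $1$ for $1/2<\beta\le1$,
and is infinite for $\beta>1$.

The closest earlier result is the inequality of Chernoff and Savage \cite{CS}:
the Pitman efficiency of the normal scores test relative to the $t$-test is at least $1$.
It corresponds to $R(0+)\le1$.
It has been carried over to many other problems (e.g., \cite{Hallin,Paindaveine}),
but all versions known to us concern alternatives that tend to the null hypothesis,
whereas CUSUM is used against a shift of fixed size.
Our proof can be seen as a non-local counterpart
of Gastwirth and Wolff's \cite{GW} proof by Jensen's inequality.

Change detection by ranks has a long history.
Gordon and Pollak \cite{GP} compute the efficiency of a rank-based scheme,
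and sequential normal scores appear in \cite{Conover,LvZ}.
Bhattacharyya and Ramdas \cite{BR} have recently bounded the delay of conformal detectors.
By learning the nonconformity measure, they attain the optimal Kullback--Leibler rate
in a double-array framework.
Our question is different: we keep the Gaussian nonconformity measure
and ask about the effect of conformalization alone.

Section~\ref{sec:procedures} defines the two procedures,
and Sect.~\ref{sec:speed} finds their delays.
Those calculations are of a standard kind.
The new results are the comparisons,
on average over shifts in Sect.~\ref{sec:average}
and for individual shifts in Sect.~\ref{sec:individual}.
Open problems are collected in Sect.~\ref{sec:conclusion},
and the two longer proofs are in the appendices.

The words ``increasing'' and ``decreasing'' are used in the non-strict sense.
Throughout, $Z\sim N(0,1)$, and $\Phi$ and $\phi$ are its distribution function and density.

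\section{Two CUSUM procedures for the Gaussian soft model}
\label{sec:procedures}

A \emph{noise distribution} is a continuous distribution function $F$ on $\R$
with mean zero and with $F(x)<1$ for all $x$.
The last condition excludes the degenerate case
in which one observation can prove that the change has happened.
The observations are
\[
  z_n:=X_n+\mu\mathbf{1}_{\{n>N_0\}},
  \quad n=1,2,\dots,
\]
where $X,X_1,X_2,\dots$ are IID with noise distribution $F$,
$N_0$ is the changepoint, and $\mu>0$ is the shift.

The soft model is a change from $N(\alpha,\sigma^2)$ to $N(\alpha+\theta\sigma,\sigma^2)$, where $\theta>0$.
Its \emph{standard CUSUM procedure} raises an alarm at the first $n$ for which
\begin{equation}\label{eq:standard}
  \max_{0\le i<n}\sum_{j=i+1}^n(z_j-k)\ge h.
\end{equation}
Here $k:=\alpha+\theta\sigma/2$ is the reference value and $h>0$ is the threshold.

The likelihood ratio of the soft model is strictly increasing in $z$, and ties have probability zero.
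So the conformal p-values and their normal scores are
\[
  p_n:=\frac{|\{i\le n:z_i>z_n\}|+\tau_n}{n},
  \qquad
  Y_n:=\Phi^{-1}(1-p_n),
\]
where the $\tau_n$ are uniform on $[0,1]$ and independent of each other and of the data.
The CAO conformal test martingale \cite[Sect.~4]{VNG} is
\[
  S^\theta_n:=\exp\bigl(\theta(Y_1+\dots+Y_n)-n\theta^2/2\bigr).
\]
Given a probability measure $\nu$ on $(0,\infty)$ and a threshold $c>1$,
the \emph{conformal CUSUM procedure} raises an alarm at the first $n$ for which
\begin{equation}\label{eq:conformal}
  \max_{0\le i<n}\int\frac{S^\theta_n}{S^\theta_i}\,\nu(\mathrm{d}\theta)\ge c.
\end{equation}
When $\nu$ is a point mass, this is the procedure of \cite{VNG}.
Mixing inside the maximum is a classical device \cite{PS},
used for conformal martingales in \cite{BR}.

For either procedure, $\ARL$ (average run length)
is the expected time of the first alarm when there is no change.
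In that case the $p_n$ are independent and uniform \cite[Theorem~11.1]{ALRW},
so the conformal $\ARL$ does not depend on $F$.

The \emph{delay} $D$ is the expected number of steps from $N_0$ to the alarm
when the maximum in \eqref{eq:standard} or \eqref{eq:conformal} is restricted to $i\ge N_0$.
(The p-values still use all observations.)
This is the least favourable state in which the change can find the procedure.
For \eqref{eq:standard} it gives Lorden's \cite{Lorden} worst-case delay.

\section{Speed of detection}
\label{sec:speed}

We measure the speed of a procedure by $(\ln\ARL)/D$ as the threshold grows.
For the standard procedure it is governed by the Cram\'er transform
\[
  I(x):=\sup_{\lambda\ge0}\bigl(\lambda x-\Lambda(\lambda)\bigr),
  \qquad
  \Lambda(\lambda):=\ln\E e^{\lambda X}\in[0,\infty].
\]
The function $I$ is convex and increasing, and it vanishes on $(-\infty,0]$.
It is finite, and hence continuous, by the Chernoff bound
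\begin{equation}\label{eq:Chernoff}
  1-F(x)\le e^{-I(x)}.
\end{equation}
The supremum is attained,
since $\Lambda$ is lower semicontinuous and $\Lambda(\lambda)/\lambda\to\infty$ as $\lambda\to\infty$.

\begin{proposition}\label{prop:standard}
  For every $k\in\R$, the standard CUSUM procedure satisfies
  $\limsup_{h\to\infty}(\ln\ARL)/D\le I(\mu)$.
  For a suitable $k$, the limit exists and equals $I(\mu)$.
\end{proposition}

\begin{proof}
  By the strong law of large numbers,
  $\max_{0\le i<j\le n}|X_{i+1}+\dots+X_j|=o(n)$ a.s.
  Fatou's lemma then gives $\liminf D/h\ge1/(\mu-k)^+$.

  Let $x>\max(k,0)$ and $n:=\lceil h/(x-k)\rceil$.
  A block of $n$ observations with mean at least $x$ forces an alarm,
  so $\ARL\le n/\P(X_1+\dots+X_n\ge nx)$.
  By Cram\'er's theorem, which needs no exponential moments \cite[Corollary~2.2.19]{DZ},
  this probability is $e^{-nI(x)+o(n)}$.
  Hence $\limsup(\ln\ARL)/h\le I(x)/(x-k)$.
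  The first claim follows by taking $x=\mu$ if $k<\mu$, and any $x>k$ otherwise.

  For the second claim we may assume $I(\mu)>0$.
  Let $\lambda>0$ attain the supremum in $I(\mu)$ and set $k:=\Lambda(\lambda)/\lambda$,
  so that $\mu-k=I(\mu)/\lambda$.
  Then $\exp(\lambda\sum_{j\le n}(X_j-k))$ is a likelihood ratio martingale,
  and so $\ARL\ge e^{\lambda h}$ \cite{Lorden}.
  Finally, $D\le(1+o(1))h/(\mu-k)$
  by the elementary renewal theorem for random walks with positive drift \cite[Chap.~3]{Gut}.
\end{proof}

For the conformal procedure the relevant quantity is the mean normal score after the change.
Set
\[
  T(x):=\Phi^{-1}(F(x)),
  \qquad
  m(\mu):=\E T(X+\mu).
\]
Since $T(X)\sim N(0,1)$ and $T$ is increasing,
$m$ is an increasing function with values in $[0,\infty]$.
It is positive for $\mu>0$,
because two independent copies of $X$ are within $\mu$ of each other with positive probability.
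With $\supp\nu$ denoting the support of $\nu$ in $(0,\infty)$, put
\[
  J_\nu(y):=\sup_{\theta\in\supp\nu}(\theta y-\theta^2/2).
\]

\begin{proposition}\label{prop:conformal}
  Suppose $J_\nu(m(\mu))>0$, and let $c\to\infty$ and $N_0/\ln c\to\infty$.
  The conformal CUSUM procedure satisfies $\ln\ARL\sim\ln c$ and
  \[
    \liminf\frac{\ln\ARL}{D}\ge J_\nu(m(\mu)).
  \]
  If $\supp\nu$ is bounded, the limit exists and equals $J_\nu(m(\mu))$.
\end{proposition}

\noindent
The proof is in Appendix~\ref{app:delay}.
The best speed obtainable with a single $\theta$ is therefore $m(\mu)^2/2$.
Any $\nu$ with full support guarantees at least this speed
for all $F$ and $\mu$ simultaneously.

We define the \emph{delay ratio} by
\begin{equation}\label{eq:R}
  R(\mu):=\frac{2I(\mu)}{m(\mu)^2}=\frac{r(\mu)^2}{m(\mu)^2},
  \qquad\text{where } r:=\sqrt{2I}.
\end{equation}
It is the limit of the conformal delay divided by the standard delay, at the same $\ARL$,
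when $\theta$ and $k$ are chosen optimally.
It is also an upper bound for this ratio when $\nu$ has full support,
so that only the standard procedure is helped by an oracle.
For Gaussian noise $R\equiv1$.
If $\Lambda(\lambda)=\infty$ for all $\lambda>0$, then $R\equiv0$.

\section{Efficiency: Averaging over shifts}
\label{sec:average}

As we will see, neither of the functions $m$ and $r$ dominates the other in general.
Their integrals, however, are always ordered.

\begin{proposition}\label{prop:key}
  For every noise distribution and every $M>0$,
  \begin{equation}\label{eq:key}
    \int_0^M m(s)\dd s\ge\int_0^M r(s)\dd s.
  \end{equation}
  The inequality is strict unless the noise is Gaussian.
\end{proposition}

\begin{proof}
  The idea is to exchange shifts of $X$ for shifts of its normal score.
  Let $H(y):=\min\{x:F(x)\ge\Phi(y)\}$, so that $H(y)\le x$ if and only if $y\le T(x)$.
  We may take $X=H(Z)$, and then $T(X)=Z$.
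  For $t\ge0$ set
  \[
    \Delta_t:=H(Z+t)-H(Z)\ge0,
    \qquad
    \delta(t):=\E\Delta_t=\E H(Z+t)\in[0,\infty].
  \]
  The events $T(X+s)-Z\ge t$ and $\Delta_t\le s$ coincide. Therefore
  \begin{equation}\label{eq:m}
    m(s)=\int_0^\infty\P(\Delta_t\le s)\dd t.
  \end{equation}
  Integrating over $s$ and using Jensen's inequality, we get
  \begin{equation}\label{eq:Jensen-1}
    \int_0^M m(s)\dd s
    =\int_0^\infty\E(M-\Delta_t)^+\dd t
    \ge\int_0^\infty(M-\delta(t))^+\dd t
    =\int_0^M\rho(s)\dd s,
  \end{equation}
  where $\rho(s)$ is the length of the interval $\{t\ge0:\delta(t)<s\}$.

  A Gaussian change of measure and a second use of Jensen's inequality give, for $\lambda>0$,
  \begin{equation}\label{eq:Jensen-2}
    \Lambda(\lambda)
    =\ln\E\exp\bigl(\lambda H(Z+t)-tZ-t^2/2\bigr)
    \ge\lambda\delta(t)-t^2/2.
  \end{equation}
  Consequently,
  \begin{equation}\label{eq:implication}
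    \delta(t)\ge s\quad\Longrightarrow\quad r(s)\le t.
  \end{equation}
  So $\rho\ge r$, which proves \eqref{eq:key}.

  Now let the noise be non-Gaussian.
  If $r$ vanishes on $(0,M)$, then \eqref{eq:key} is strict because $m>0$.
  Otherwise it suffices to show that $\rho(s)>r(s)$ whenever $t:=r(s)>0$.
  Let $\lambda>0$ attain the supremum in $I(s)$, so that $\Lambda(\lambda)=\lambda s-t^2/2$.
  The random variable $\lambda H(Z+t)-tZ$ is not a.s.\ constant,
  so \eqref{eq:Jensen-2} is strict, that is, $\delta(t)<s$.
  The function $\delta$ is finite everywhere by \eqref{eq:Jensen-2},
  and it is continuous by dominated convergence, $H$ being monotone.
  Hence $\rho(s)>t$.
\end{proof}

By a \emph{prior} we mean a decreasing probability density on $(0,\infty)$.
Examples are the uniform density on $(0,M)$ and the exponential, half-normal, and half-Cauchy densities,
with any scale.

\begin{theorem}\label{thm:main}
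  For every noise distribution and every prior $\pi$,
  \begin{equation}\label{eq:main}
    \int_0^\infty\sqrt{R(\mu)}\,\pi(\mu)\dd\mu\le1.
  \end{equation}
  Equality holds if and only if the noise is Gaussian.
\end{theorem}

\begin{proof}
  The weight $w:=\pi/m$ is decreasing and tends to $0$ at infinity.
  So for $y>0$ the set $\{w>y\}$ is an interval, possibly empty, with end-points $0$ and $M_y<\infty$.
  By Proposition~\ref{prop:key},
  \[
    \int_0^\infty rw\dd s
    =\int_0^\infty\!\!\int_0^{M_y}r\dd s\dd y
    \le\int_0^\infty\!\!\int_0^{M_y}m\dd s\dd y
    =\int_{\{m<\infty\}}\pi\dd s\le1,
  \]
  and $rw=\sqrt R\,\pi$.
  For non-Gaussian noise, either $w\equiv0$ and the left-hand side is $0$,
  or $M_y>0$ for all small $y$ and the first inequality is strict.
  For Gaussian noise $R\equiv1$.
\end{proof}

By Jensen's inequality, the geometric mean of the delay ratio under any prior
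is less than $1$ for every non-Gaussian noise.
This way of averaging treats the two procedures symmetrically.

\begin{remark}
  Let $\pi$ be uniform on $(0,M)$ and $M\to0$.
  Then \eqref{eq:main} gives $R(0+)\le1$ whenever this limit exists.
  For sufficiently regular noise with density $f$,
  \[
    \frac1{R(0+)}=\E X^2\left(\int\frac{f(x)^2}{\phi(T(x))}\dd x\right)^2,
  \]
  which is the Pitman efficiency bounded by Chernoff and Savage.
  The extension to fixed shifts relies on the pre-change sample being much longer than the delay.
  It has no analogue for the Bahadur efficiency of two-sample tests with comparable sample sizes.
  There a rank test on $n$ observations cannot produce a p-value below $2^{-n}$, however large the shift.
\end{remark}

Our second theorem shows how far the square root in \eqref{eq:main} can be relaxed.
For $\beta>0$ set
\[
  K_\beta:=\sup_{F,\pi}\int_0^\infty R(\mu)^\beta\pi(\mu)\dd\mu,
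\]
the supremum being over all noise distributions and all priors.

\begin{theorem}\label{thm:exponents}
  \leavevmode
  \begin{enumerate}
  \item[(a)] If $\beta\le1/2$, then $K_\beta=1$.
  \item[(b)] If $1/2<\beta\le1$, then $1<4^\beta/(2\beta+1)\le K_\beta<\infty$.
  \item[(c)] If $\beta>1$, then $K_\beta=\infty$.
  \end{enumerate}
\end{theorem}

\noindent
So the mean of the delay ratio itself can be arbitrarily close to $4/3$ or larger,
but it never exceeds an absolute constant.
Theorem~\ref{thm:exponents} is proved in Appendix~\ref{app:exponents}.

\section{Efficiency: Individual shifts}
\label{sec:individual}

By Theorem~\ref{thm:exponents}(c), no bound on $R(\mu)$ holds for all $F$ and $\mu$.
Such bounds become available under conditions on the shape of the noise.
Recall that $H=F^{-1}\circ\Phi$ is its normal quantile plot.

\begin{proposition}\label{prop:pointwise}
  The following hold for all $\mu>0$.
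  \begin{enumerate}
  \item[(a)] If $H$ is convex or concave, then $R(\mu)\le1$.
  \item[(b)] If $\Lambda(\lambda)/\lambda^2$ is increasing on $(0,\infty)$, then $R(\mu)\le4$.
  \item[(c)] For any noise, $R(\mu)\le C/\P(X\ge0)^2$, where $C$ is an absolute constant.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (a) We may assume $m:=m(\mu)<\infty$.
  The function $H$ is continuous, strictly increasing, and unbounded above.
  So the equation $H(z+d(z))=H(z)+\mu$ defines a continuous function $d$,
  and $z+d(z)=T(H(z)+\mu)$ is increasing in $z$.
  We have $\E d(Z)=m$, and therefore $d(z_0)=m$ for some $z_0$.
  Write
  \[
    H(z+m)-H(z)-\mu=H(z+m)-H(z+d(z))=(m-d(z))\kappa(z),
  \]
  where $\kappa(z)$ is the slope of the chord of $H$ between $z+d(z)$ and $z+m$
  (the right derivative if these points coincide).
  The functions $m-d$ and $\kappa$ both increase if $H$ is convex,
  and both decrease if $H$ is concave.
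  In either case their product is at least $(m-d(z))\kappa(z_0)$.
  Taking expectations gives $\delta(m)\ge\mu$, and \eqref{eq:implication} gives $r(\mu)\le m$.

  (b) For $v\in(0,1]$ we have $\Lambda(v\lambda)\le v^2\Lambda(\lambda)$, and so $r(v\mu)\ge vr(\mu)$.
  By Proposition~\ref{prop:key},
  $\mu m(\mu)\ge\int_0^\mu m(s)\dd s\ge\int_0^\mu r(s)\dd s\ge\mu r(\mu)/2$.

  Part (c) is proved in Step~2 of Appendix~\ref{app:exponents}.
\end{proof}

Part (a) applies, for instance, to centred exponential noise, where $H(z)=-\ln\Phi(-z)-1$.
In this case
\[
  I(\mu)=\mu-\ln(1+\mu),
  \qquad
  m(\mu)=e^\mu\phi\bigl(\Phi^{-1}(e^{-\mu})\bigr),
\]
so that $R(1)\approx0.58$.
Part (b) covers all Gaussian scale mixtures, since for them $\Lambda$ is a convex function of $\lambda^2$.
They include Laplace and contaminated Gaussian noise.
Part (c) gives a uniform bound over all symmetric noise distributions.

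One might hope that $R\le1$ at least for smooth symmetric log-concave noise.
This is false.

\begin{proposition}\label{prop:logconcave}
  For every $\mu>0$ there is a noise distribution
  with a smooth, symmetric, log-concave density for which $R(\mu)>1$.
\end{proposition}

\begin{proof}
  Let $X:=Z+\epsilon g(Z)$, where $g$ is smooth, odd, and compactly supported, and $|g|\le1$.
  As $\epsilon\to0$, the second derivative of the log-density of $X$ tends to $-1$ uniformly.
  So the density has the required properties for small $\epsilon$.
  Put
  \[
    b:=\E g(Z+\mu),
    \qquad
    \gamma:=\E\bigl[g'(Z+\mu)\bigl(g(Z+\mu)-g(Z)\bigr)\bigr].
  \]
  Solving $y+\epsilon g(y)=z+\epsilon g(z)+\mu$ for $y$, to second order in $\epsilon$ and uniformly in $z$,
  gives $m(\mu)=\mu-\epsilon b+\epsilon^2\gamma+O(\epsilon^3)$.
  Hence
  \[
    m(\mu)^2=\mu^2-2\epsilon\mu b+\epsilon^2(b^2+2\mu\gamma)+O(\epsilon^3).
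  \]
  Taking $\lambda=\mu$ in the definition of $I$ and using Hoeffding's lemma,
  \[
    r(\mu)^2\ge\mu^2-2\ln\E e^{\epsilon\mu g(Z+\mu)}\ge\mu^2-2\epsilon\mu b-\epsilon^2\mu^2.
  \]
  So it suffices to find $g$ with $2\mu\gamma<-1-\mu^2$.
  For $g(z)=\sin\omega z$ we have $\gamma=\frac\omega2\sin\omega\mu+O(\omega e^{-2\omega^2})$,
  and any large $\omega$ with $\sin\omega\mu=-1$ gives this inequality.
  It survives the multiplication of $g$ by a sufficiently wide smooth even cut-off.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Conformalizing the Gaussian CUSUM procedure is meant to protect its validity against a wrong model.
We have shown that, on average over shifts and in the sense of \eqref{eq:main},
it also improves its efficiency whenever the noise is not Gaussian.
The comparison is to first order in $\ln\ARL$,
and it assumes that $\theta$ is either well chosen or mixed over.

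Several questions remain open:
\begin{itemize}
\item
  What is the value of $K_1$?
  Our lower bound is $4/3$, and our upper bound is large.
\item
  Is $R\le4$ for all symmetric noise distributions?
  The first example in Appendix~\ref{app:exponents} shows that no smaller constant is possible.
\item
  What replaces Theorem~\ref{thm:main} when $N_0$ is of the order of $\ln\ARL$,
  so that the decay observed in \cite{VNG} affects the leading term of the delay?
\item
  For a change in variance, the other Gaussian model in \cite{VNG},
  even the local inequality fails \cite{Raghavachari}.
  For which classes of noise does an analogue of \eqref{eq:main} hold there?
\end{itemize}

\appendix
\section{Proof of Proposition~\ref{prop:conformal}}
\label{app:delay}

In both appendices we use the elementary bounds
\begin{equation}\label{eq:tails}
  \exp\bigl(-(y^++2)^2/2\bigr)\le\Phi(-y)\le\exp\bigl(-(y^+)^2/2\bigr).
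\end{equation}
(For $y\ge0$, the first follows from $\Phi(-y)\ge\phi(y+1)$.)

Suppose $0<j<J_\nu(y)$.
Then $\Theta:=\{\theta>0:\theta y-\theta^2/2>j\}$ has positive $\nu$-measure. Set
\[
  n_c:=\bigl\lceil(\ln c-\ln\nu(\Theta))/j\bigr\rceil.
\]
Any block of at least $n_c$ consecutive $Y_i$ with mean at least $y$ forces an alarm.

\paragraph{Run length.}
Suppose there is no change, and let $\zeta^0$ be the time of the first alarm.
The process $\sum_{i=0}^{n-1}\int(S^\theta_n/S^\theta_i)\,\nu(\mathrm{d}\theta)-n$ is a martingale,
so optional stopping and Fatou's lemma give $\E\zeta^0\ge c$.

For the opposite bound take $y\in\supp\nu$, so that $J_\nu(y)=y^2/2$.
Disjoint blocks of length $n_c$ have mean at least $y$ independently,
each with probability $\Phi(-y\sqrt{n_c})=c^{-y^2/(2j)+o(1)}$.
Thus $\zeta^0/n_c$ is dominated by a geometric random variable with this parameter.
Letting $j\uparrow y^2/2$, we obtain
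\begin{equation}\label{eq:ARL}
  c\le\ARL\le\bigl(\E(\zeta^0)^2\bigr)^{1/2}\le c^{1+o(1)}.
\end{equation}

\paragraph{Upper bound on the delay.}
Let $\zeta$ be the random delay, so that $D=\E\zeta$.
Let $Y^0_n$ be the normal scores computed from the unshifted sequence $X_1,X_2,\dots$ with the same $\tau_n$.
They are IID $N(0,1)$.
Since $\mu>0$, we have $Y_n\ge Y^0_n$ for all $n>N_0$.
Hence $\zeta$ is bounded above by a copy of $\zeta^0$.

Let $\eta>0$ and $n_1:=\lfloor\eta N_0\rfloor$.
By the Dvoretzky--Kiefer--Wolfowitz inequality,
with probability at least $1-2e^{-2\eta^2N_0}$
the empirical distribution function of $z_1,\dots,z_{N_0}$ is uniformly within $\eta$ of $F$.
On that event,
\begin{equation}\label{eq:close}
  |1-p_n-F(z_n)|\le2\eta
  \quad\text{for } N_0<n\le N_0+n_1.
\end{equation}
Let $G$ be $\Phi^{-1}$ clipped to $[-B,B]$ and extended by constants outside $(0,1)$.
When \eqref{eq:close} holds,
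\begin{equation}\label{eq:minorant}
  Y_n\ge G(F(z_n)-2\eta)-(Y^0_n+B)^-.
\end{equation}

Fix $y<m(\mu)$ and $0<j<J_\nu(y)$.
Choose $B$ large, and then $\eta$ small,
so that the right-hand side of \eqref{eq:minorant} has mean greater than $y$.
Each of its two terms forms an IID sequence with all exponential moments.
Applying the Chernoff bound to each, we get, for some $\kappa>0$,
\[
  \P(\zeta>n)\le2e^{-2\eta^2N_0}+2e^{-\kappa n}
  \quad\text{for } n_c\le n\le n_1.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:ARL}, and $N_0/\ln c\to\infty$,
\[
  D\le n_c+\sum_{n=n_c}^{n_1}\P(\zeta>n)+c^{1+o(1)}\P(\zeta>n_1)^{1/2}=n_c+o(1).
\]
So $\liminf(\ln c)/D\ge j$.
It remains to let $j\uparrow J_\nu(y)$ and $y\uparrow m(\mu)$.

\paragraph{Lower bound on the delay.}
Let $\supp\nu$ be bounded. We may assume $m:=m(\mu)<\infty$.
Fix $\epsilon\in(0,1)$ and set $n:=\lfloor(1-\epsilon)(\ln c)/J_\nu(m)\rfloor=o(N_0)$.
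By \eqref{eq:close}, $Y_{N_0+i}-T(z_{N_0+i})\to0$ in probability, uniformly in $i\le n$.
We check that the positive parts of these differences are uniformly integrable.

Fix $i\le n\le N_0$, and write $z:=z_{N_0+i}$, $p:=p_{N_0+i}$, and $u:=1-F(z)$.
We have $p\ge\tilde p/2$, where
\[
  \tilde p:=\frac{|\{l\le N_0:z_l>z\}|+\tau_{N_0+i}}{N_0+1}.
\]
Given $u$, the count in the numerator is binomial with parameters $N_0$ and $u$.
So $\P(\tilde p\le t\mid u)$ is a decreasing function of $u$ whose integral over $[0,1]$ is $t$,
and it is therefore at most $t/u$.
This gives $\P(\ln(u/p)>x)\le2e^{-x}$.
By \eqref{eq:tails},
\[
  Y_{N_0+i}\le\sqrt{2\ln(1/p)}\le T(z)^++2+\sqrt{2\ln^+(u/p)},
\]
which proves uniform integrability.

Hence $\E\sum_{i\le n}(Y_{N_0+i}-T(z_{N_0+i}))^+=o(n)$.
We combine this with the strong law for the IID sequence $T(z_{N_0+i})$.
With probability tending to $1$,
every sum of $l$ consecutive terms among $Y_{N_0+1},\dots,Y_{N_0+n}$ is at most $lm+o(n)$,
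uniformly over such sums.
As $\supp\nu$ is bounded, the logarithm of the statistic in \eqref{eq:conformal}
then stays below $nJ_\nu(m)+o(n)<\ln c$ during these $n$ steps.
Thus $D\ge(1-o(1))n$, and we let $\epsilon\to0$.

\section{Proof of Theorem~\ref{thm:exponents}}
\label{app:exponents}

Part (a) follows from Theorem~\ref{thm:main} and Jensen's inequality.
For (b) and (c) we give two examples and then prove that $K_1<\infty$.
By Jensen's inequality again, this implies $K_\beta<\infty$ for all $\beta\le1$.
In both examples $\pi$ is uniform on $(0,1)$.

\subsection*{Lower bound in (b)}

For $d\in(0,1/2)$, and with $\{\cdot\}$ denoting the fractional part, let
\[
  X:=\lfloor Z/d\rfloor+\tfrac12+d\bigl(\{Z/d\}-\tfrac12\bigr).
\]
This is a strictly increasing function of $Z$.
Its distribution is continuous and symmetric,
and is concentrated on intervals of length $d$ centred at the half-integers.
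If $d<\mu<1-d$, then $X+\mu$ lies in the gap following the interval that contains $X$.
So $T(X+\mu)=d(\lfloor Z/d\rfloor+1)$, and $m(\mu)=d/2$ by symmetry.

The random variable $dX$ has mean zero and is within $d$ of $Z$.
Therefore $\Lambda(\mu d^2)=(1+o(1))\mu^2d^2/2$ as $d\to0$,
and $I(\mu)\ge(1-o(1))\mu^2d^2/2$.
Thus $\liminf_{d\to0}R(\mu)\ge4\mu^2$ for each $\mu\in(0,1)$.
By Fatou's lemma, $K_\beta\ge4^\beta/(2\beta+1)$, which exceeds $1$ for $\beta>1/2$.

\subsection*{Proof of (c)}

Fix $q\in(0,1/2)$, and let $y_q:=\Phi^{-1}(1-q)$ and $d>y_q$.
Let $W$ be a strictly increasing function of $Z$ that
lies in $[0,q/4]$ for $Z\le y_q$,
lies in $[1,1+q/4]$ for $y_q<Z\le d$,
and equals $1+Z/d$ for $Z>d$.
Set $X:=W-\E W$, and note that $\E W\ge q$.

Let $1-q/2\le\mu\le1-q/4$.
In the three ranges of $Z$, the score $T(X+\mu)$ is at most $y_q$, $d$, and $2Z$, respectively.
Hence
\[
  m(\mu)\le qd+y_q+1.
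\]
For $\lambda:=d^2/2$ we have $\E(e^{\lambda W};Z>d)=e^{\lambda}e^{d^2/8}\Phi(-d/2)\le e^\lambda$.
So $\E e^{\lambda W}\le2e^{\lambda(1+q/4)}$, and
\[
  I(\mu)\ge\lambda(\mu+q)-\lambda(1+q/4)-\ln2\ge qd^2/8-\ln2.
\]
Thus $\liminf_{d\to\infty}R(\mu)\ge1/(4q)$ on an interval of length $q/4$.
This gives $K_\beta\ge(q/4)(4q)^{-\beta}$, which tends to infinity as $q\to0$ if $\beta>1$.

\subsection*{Upper bound in (b)}

Every prior is a mixture of uniform densities on intervals $(0,M)$.
So it suffices to prove
\begin{equation}\label{eq:goal}
  \int_0^MR(s)\dd s\le CM.
\end{equation}
Here and below, $C$ is a positive absolute constant that may change from line to line.
Set $a:=\E X^+=\E X^->0$.

\paragraph{Step 1: small shifts.}
Markov's inequality gives $H(2)\le a/\Phi(-2)$ and $-H(-1)\le a/\Phi(-1)$.
So, for $0<t\le1$,
\[
  \E(\Delta_t;|Z|\le1)
  \le\int_{-1}^1\bigl(H(z+t)-H(z)\bigr)\dd z
  \le t\bigl(H(2)-H(-1)\bigr)\le Cta.
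\]
It follows that $\P(\Delta_t\le s)\ge2/3-Cta/s$, and \eqref{eq:m} yields
\begin{equation}\label{eq:m-lower}
  m(s)\ge\min(1,s/a)/C.
\end{equation}

For $s\le a$, the random variable $\ell:=1+(s/a)(\mathbf{1}_{\{X>0\}}-\P(X>0))$
is positive and satisfies $\E\ell=1$ and $\E(\ell X)=s$.
By Jensen's inequality,
\[
  \Lambda(\lambda)=\ln\E\bigl(\ell e^{\lambda X-\ln\ell}\bigr)\ge\lambda s-\E(\ell\ln\ell).
\]
Hence $I(s)\le\E(\ell\ln\ell)\le\E(\ell-1)^2\le s^2/a^2$.
Together with \eqref{eq:m-lower}, this shows that $R\le C$ on $(0,a]$.

\paragraph{Step 2: reduction for large shifts.}
Let $s>a$, so that $m(s)\ge1/C$.
By \eqref{eq:Chernoff} and \eqref{eq:tails}, $r(x)\le T(x)^++2$ for all $x$.
Since $T(X+s)^+\le T(X+s)-Z+Z^+$, we get
\[
  g(s):=\E\sqrt{I(X+s)}\le m(s)+3\le Cm(s).
\]
Therefore
\begin{equation}\label{eq:two}
  R(s)\le CI(s)
  \quad\text{and}\quad
  R(s)g(s)^2\le CI(s)
  \qquad\text{for } s>a.
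\end{equation}
As $g(s)\ge\P(X\ge0)\sqrt{I(s)}$, this and Step~1 prove Proposition~\ref{prop:pointwise}(c).

\paragraph{Step 3: the exceptional set.}
Define
\[
  A:=\{s\in(a,M]:I(s)>2I(s-2a)\}.
\]
By Markov's inequality, $\P(X\ge-2a)\ge1/2$.
So for $s\in(a,M]\setminus A$ we have $g(s)^2\ge I(s-2a)/4\ge I(s)/8$,
and $R(s)\le C$ by \eqref{eq:two}.
It remains to bound $\int_AR$.
On $A$ we have $I(s)\le2(I(s)-I(s-2a))$, and so, for every $u>0$,
\begin{equation}\label{eq:telescope}
  \int_{A\cap(0,u]}I(s)\dd s\le2\int_{u-2a}^uI(s)\dd s\le4aI(u).
\end{equation}

Let $b:=I(M)$. If $b\le1$, then $R\le C$ on $A$ by \eqref{eq:two}, so assume $b>1$.
By convexity, $I(x)\ge bx/M$ for $x\ge M$,
and \eqref{eq:Chernoff} gives $\E(X;X>M)\le2Me^{-b}$.
If $\E(X;X>M)\ge a/2$, then $a\le4Me^{-b}$, and \eqref{eq:two} and \eqref{eq:telescope} give
\[
  \int_AR(s)\dd s\le Cab\le CMbe^{-b}\le CM.
\]

\paragraph{Step 4: the remaining case.}
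We may now assume that $a':=\E(X;0<X\le M)>a/2$.
Let $\xi$ have the size-biased distribution $xF(\mathrm{d}x)/a'$ on $(0,M]$.
Then $g(s)\ge a'\,\E\bigl(\sqrt{I(s+\xi)}/\xi\bigr)$.
Since $I>0$ on $A$, Jensen's inequality for the function $y\mapsto y^{-2}$ gives
\begin{equation}\label{eq:size-bias}
  \int_A\frac{I(s)}{g(s)^2}\dd s
  \le\frac4{a^2}\,\E\left(\xi^2\int_A\frac{I(s)}{I(s+\xi)}\dd s\right).
\end{equation}

Fix $x\in(0,M]$ and cover $(0,M]$ by at most $3M/x$ intervals of length $x/2$.
Let $U$ be one of them that meets $A$, and set $u:=\sup(A\cap U)$.
Then $I(u)>0$, and $I(u)\ge2I(u-2a)$ by continuity.
So the slope of the convex function $I$ to the right of $u$ is at least $I(u)/(4a)$.
For $s\in A\cap U$ this gives
\[
  I(s+x)\ge I(u+x/2)\ge\frac{xI(u)}{8a}.
\]
By \eqref{eq:telescope}, the integral of $I(s)/I(s+x)$ over $A\cap U$ is at most $32a^2/x$.
Its integral over $A$ is therefore at most $96a^2M/x^2$.
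Hence the right-hand side of \eqref{eq:size-bias} is at most $384M$,
and \eqref{eq:goal} follows from \eqref{eq:two}.

\end{document}
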